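\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Di}{(\mathbf D^*)^{-1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Algebraic conditions with variable coefficients]{Algebraic conditions for null controllability of some degenerate systems with variable coefficients}
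\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ait Benhassi, Fadili and Maniar characterized the null controllability of $n$ degenerate parabolic equations on an interval that share one diffusion operator and are coupled by constant matrices. We give necessary and sufficient conditions for two further families. In the first, the diffusion matrix consists of blocks $x^{\alpha}D(x)$ with $0\le\alpha<2$, the matrices are analytic in $x$, and the control matrix has rank at least $n-2$ at some point. In the second, the diffusion matrix is $\diag(d_ix^{\alpha_i})$ with distinct exponents in $[0,2)$, and the zero order coupling and the control matrix are arbitrary constant matrices. For both, null controllability from any space-time set of positive measure is equivalent to a rank condition on a polynomial matrix, together with the Fattorini--Hautus test at finitely many points. The bound $n-2$ is optimal: a uniformly parabolic system of four equations with first order couplings and one control can be approximately controllable without being null controllable in any time.
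\end{abstract}

\maketitle

\section{Introduction and main result}

Let $T>0$, $Q=(0,T)\times(0,1)$, $\Sigma=(0,T)\times\{0,1\}$, and let $G\subset Q$ be a measurable set of positive measure. We study the system
\begin{equation}\label{syst}
\begin{cases}
\partial_tY=(\mathbf D(x)Y_x)_x+F(x)Y_x+A(x)Y+B(x)v\,\mathbf 1_G&\text{in }Q,\\
\mathbf CY=0&\text{on }\Sigma,\\
Y(0)=Y_0&\text{in }(0,1).
\end{cases}
\end{equation}
The state $Y$ has $n$ components and the control $v$ has $m$. The matrices may be complex; if they and $Y_0$ are real, the real part of a control is again a control. We write
\[
\mathbf D=\Lambda D\Lambda,\qquad F=F_0\Lambda,\qquad \Lambda=\diag(\sqrt{a_1},\dots,\sqrt{a_n}),
\]
and consider a class with constant matrices and a class with analytic ones.
\begin{itemize}
\item[(Co)] All the $a_i$ equal one measurable function $a$, with $cx^K\le a(x)\le C$ for some $c>0$ and $K<2$. The matrices $D,A,B$ are constant, $F=0$, and the eigenvalues of $D$ have positive real parts.
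\item[(An)] $a_i(x)=x^{\alpha_i}$ with $0\le\alpha_i<2$. The matrices $D,F_0,A,B$ are analytic on $[0,1]$, $\re\langle D(x)\xi,\xi\rangle\ge c|\xi|^2$ with $c>0$, and $D_{ij}\equiv0$ whenever $\alpha_i\ne\alpha_j$.
\end{itemize}
The condition $\mathbf CY=0$ means that $Y=0$ at $x=1$ and that, at $x=0$, $y_i=0$ if $1/a_i\in L^1(0,1)$ (weak degeneracy) and $(\mathbf DY_x)_i=0$ otherwise (strong degeneracy).

For uniformly parabolic systems with constant matrices, null controllability is characterized by a Kalman condition at each eigenvalue of the diffusion operator. This is due to Ammar-Khodja, Benabdallah, Dupaix and Gonz\'alez-Burgos \cite{ABDG} for diagonalizable $D$, and to Lissy and Zuazua \cite{LZ} in general. Chen and Le Balc'h \cite{CL} recently extended it to measurable sets $G$, and time-dependent matrices are considered in \cite{ALL}. These works hold in any dimension and rely on a decomposition into independent modes. When the couplings depend on $x$ or are of first order, there are sufficient conditions based on a cascade structure \cite{GT} or on algebraic solvability inside the control region \cite{DL1,DL2,SGM}. Systems of two equations on an interval are analyzed in \cite{ABGT2,Du,Dup}; a minimal time can appear when the coupling vanishes on the control region.

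For one degenerate equation we refer to \cite{ACF}, and for degenerate systems with one force to \cite{AAHM,WCWW}. Our starting point is the theorem of Ait Benhassi, Fadili and Maniar \cite{AFM}. It concerns the class (Co) with $a\in C^1((0,1])$, $xa'\le Ka$, $D$ diagonalizable with positive eigenvalues, and $G=(0,T)\times\omega$ with $\omega$ open. It states that \eqref{syst} is null controllable if and only if the adjoint of the Kalman operator is injective, that is,
\begin{equation}\label{kalman}
\rank\big[B\,|\,L_pB\,|\cdots|\,L_p^{n-1}B\big]=n\quad\text{for all }p\ge1,\qquad L_p=-\lambda_pD+A,
\end{equation}
where the $\lambda_p$ are the eigenvalues of $u\mapsto-(au')'$. Non-diagonalizable constant matrices are studied in \cite{AFM2}.

Here we obtain necessary and sufficient conditions for systems that have no decomposition into modes, either because the matrices depend on $x$ or because each component degenerates at its own rate. No cascade structure is assumed. We regard the eigenvalue equation as an observed differential system in $x$, whose Kalman matrices are polynomial in the spectral parameter. The boundary conditions enter these matrices, so we also reach systems whose state cannot be recovered by elimination inside the control region (Remark \ref{rem}).

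Let $H=L^2(0,1)^n$, with norm $\|\cdot\|$, and define
\begin{gather*}
V_0=\{u\in H\cap H^1_{\rm loc}((0,1])^n:\ \Lambda u'\in H,\ u_i(0)=0\text{ if }1/a_i\in L^1\},\\
V=\{u\in V_0:\ u(1)=0\},\qquad \|u\|_V^2=\|u\|^2+\|\Lambda u'\|^2 .
\end{gather*}
In the class (Co) a constant change of basis makes $D$ coercive, and we assume this has been done. The form $\int_0^1\big(\langle\mathbf Dy',u'\rangle-\langle Fy'+Ay,u\rangle\big)dx$ is then continuous on $V$ and coercive up to a multiple of $\|u\|^2$. Hence \eqref{syst} is well posed and is governed by an analytic semigroup. The adjoint $L$ of its generator has domain $D(L)\subset V$ and acts by
\[
\ell u=(\mathbf D^*u'-F^*u)'+A^*u .
\]
After reversing time, the solutions of the adjoint system are $\varphi(t)=e^{tL}\varphi_0$. With $\hat G=\{(T-t,x):(t,x)\in G\}$, the observability inequality we seek is
\begin{equation}\label{obs}
\|\varphi(T)\|\le C_G\iint_{\hat G}|B^*\varphi|\,dx\,dt\qquad\text{for all }\varphi_0\in H .
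\end{equation}
It requires the Fattorini--Hautus condition \cite{Fa}:
\begin{equation}\tag{FH}
\lambda\in\C,\quad u\in D(L),\quad Lu=\lambda u,\quad B^*u\equiv0\text{ on }(0,1)\quad\Longrightarrow\quad u=0 .
\end{equation}
In the class (Co), (FH) is the same as \eqref{kalman}.

In the class (An), let $b\in\{0,1\}$. The solutions of $\ell u=\lambda u$ that satisfy the boundary condition at $b$ are the functions $\Phi^b(x,\lambda)\xi$, $\xi\in\C^n$, where $\Phi^b$ is a Frobenius series computed by recursion (Proposition \ref{frob}). Near $b$,
\[
B^*(x)\Phi^b(x,\lambda)=\sum_\mu|x-b|^\mu\,\cK^b_\mu(\lambda),
\]
and the $m\times n$ matrices $\cK^b_\mu$ are polynomial in $\lambda$. We stack them into the \emph{boundary Kalman matrix} $\cK^b(\lambda)$, which has $n$ columns. Our rank condition is
\begin{equation}\tag{R}
\rank\cK^b(\lambda)=n\quad\text{for some }b\in\{0,1\}\text{ and some }\lambda\in\C .
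\end{equation}
If it holds, the set $Z=\{\lambda:\rank\cK^b(\lambda)<n\}$ is finite, and (FH) can fail only for $\lambda\in Z$.

Finally, a constant pair $(A,B)$ is \emph{accessible} if every index $j$ starts a chain $j=i_0,i_1,\dots,i_l$, $l\ge0$, such that $A_{i_0i_1}\cdots A_{i_{l-1}i_l}\ne0$ and row $i_l$ of $B$ is not zero. We can now state the main result.

\begin{theorem}\label{main}
Assume one of the following.
\begin{itemize}
\item[(a)] {\rm(An)} holds and $\rank B(x)\ge n-2$ for some $x$; for instance $n\le3$ and $B\not\equiv0$.
\item[(b)] $\mathbf D=\diag(d_ix^{\alpha_i})$ with $d_i>0$ and pairwise distinct $\alpha_i\in[0,2)$, $F=0$, and $A,B$ are constant.
\item[(c)] {\rm(An)} and {\rm(R)} hold.
\item[(d)] {\rm(Co)} holds.
\end{itemize}
Then, for every $T>0$ and every measurable $G\subset Q$ of positive measure, null controllability of \eqref{syst}, approximate controllability of \eqref{syst}, and {\rm(FH)} are equivalent. When they hold, there are null controls with $\|v\|_{L^\infty}\le C_G\|Y_0\|$. If $G=(0,T)\times\omega$ and $T\le1$, one can take $C_G=e^{C/T}$ with $C$ independent of $T$.
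\end{theorem}

Case (d) contains the theorem of \cite{AFM}, because $xa'\le Ka$ gives $a(x)\ge a(1)x^K$. For $a\equiv1$ it is the one-dimensional case of \cite{CL}. The main new cases are (a) and (b), where the criterion takes the following form.

\begin{theorem}\label{alg}
In cases {\rm(a)} and {\rm(b)}, system \eqref{syst} is null controllable if and only if {\rm(R)} holds and {\rm(FH)} holds at the finitely many points of $Z$. In case {\rm(b)}, {\rm(R)} is equivalent to the accessibility of $(A,B)$. If, in case {\rm(b)}, the numbers $1,\alpha_1,\dots,\alpha_n$ are linearly independent over $\mathbb Q$, then \eqref{syst} is null controllable if and only if $(A,B)$ is accessible.
\end{theorem}

The number $n-2$ in case (a) cannot be replaced by $n-3$.

\begin{theorem}\label{sharp}
There is a system of class {\rm(An)} with $n=4$, $m=1$, all $\alpha_i=0$, and constant real matrices $\mathbf D,F,A,B$, with $\mathbf D$ diagonal and $B\neq0$, such that for every $T>0$ and $G=Q$ it is approximately controllable and not null controllable.
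\end{theorem}

Section 2 contains the algebraic part, in particular the necessity of (R). In Section 3 we derive from (R) an interpolation inequality that holds up to finitely many modes. The three theorems are proved in Section 4. The letters $c,C$ denote positive constants that may vary between formulas.

\section{The eigenvalue equation and some algebraic tools}

Fix $K\in(1,2)$ such that $a_i\ge cx^K$ for all $i$, and put $h=1-K/2$. Integrating $u'$ from $x$ to $1$ gives, for $u\in V_0$,
\begin{equation}\label{hardy}
|u(x)|\le Cx^{(1-K)/2}\|u\|_V,\qquad \|u\|_{L^2(0,\delta)}\le C\delta^h\|u\|_V .
\end{equation}
Thus $V$ is compactly embedded in $H$, and $L$ has compact resolvent.

We call $P=\mathbf D^*u'-F^*u$ the flux of $u$, and $U=(u,P)$ its Cauchy data. Since $P'=\ell u-A^*u$, the map $u\mapsto U$ is bounded from $D(L)$ to $C([\delta,1])^{2n}$ for each $\delta>0$. The equation $\ell u=\lambda u$ reads
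\begin{equation}\label{ode}
U'=\mathbb A(x,\lambda)U,\qquad
\mathbb A=\mathbb A_0+\lambda\mathbb A_1=\begin{pmatrix}\Di F^*&\Di\\ \lambda-A^*&0\end{pmatrix}.
\end{equation}
Let $\cT(x,y,\lambda)$ be its transfer matrix, so that $U(x)=\cT(x,y,\lambda)U(y)$. It is entire in $\lambda$.

\begin{proposition}\label{transfer}
For $0<\delta<1$ and $x,y\in[\delta,1]$, we have $|\cT(x,y,\lambda)|\le C\delta^{-K}e^{C\sqrt{|\lambda|}}$.
\end{proposition}

\begin{proof}
Let $k=(1+|\lambda|)^{1/2}$ and $\tilde U=(u,k^{-1}x^{-K/2}P)$. As $|\Di|\le Cx^{-K}$ and $|\Di F^*|\le Cx^{-K/2}$,
\[
|\tilde U'|\le\Big(Ckx^{-K/2}+\frac K{2x}\Big)|\tilde U| .
\]
Gronwall's lemma gives $|\tilde U(x)|\le\delta^{-K/2}e^{Ck}|\tilde U(y)|$. Finally, $|U(x)|\le k|\tilde U(x)|$ and $|\tilde U(y)|\le\delta^{-K/2}|U(y)|$.
\end{proof}

A \emph{trajectory} is a function $w(z)=q(L)e^{zL}\varphi_0$ with $q$ a polynomial. It is holomorphic in a fixed open sector around $(0,\infty)$, with values in every $D(L^k)$. We keep the notation $\partial_t$ for the derivative in $z$. A solution of $\ell u=\lambda u$ satisfies the boundary condition at $0$ if $u\in V_0$, and at $1$ if $u(1)=0$.

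\begin{proposition}\label{frob}
Assume {\rm(An)}. Let $b\in\{0,1\}$ and $s=|x-b|$.
\begin{enumerate}
\item The solutions of $\ell u=\lambda u$ satisfying the boundary condition at $b$ are parametrized bijectively by $u=\Phi^b(\cdot,\lambda)\xi$, $\xi\in\C^n$. Near $b$, $\Phi^b=\sum_\mu s^\mu\Phi^b_\mu(\lambda)$, where the series converges absolutely, $\mu$ runs through a locally finite subset of $[0,\infty)$, and the $\Phi^b_\mu$ are polynomials. The function $\Phi^0(1,\lambda)$ is entire and bounded by $Ce^{C\sqrt{|\lambda|}}$.
\item There is a linear map $\xi^b:\bigcap_kD(L^k)\to\C^n$, bounded for the norm of some $D(L^k)$, with $|P(b)|\le|\xi^b(u)|$ and the following property. For each $M>0$ there are $k$ and $C$ such that every trajectory satisfies
\begin{equation}\label{expansion}
\Big|w(z,x)-\sum_{\mu<M}s^\mu\,\Phi^b_\mu(\partial_t)\,\xi^b(w(z))\Big|\le Cs^M\|w(z)\|_{D(L^k)},\qquad 0<s\le\tfrac12 .
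\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We treat $b=0$. In the variable $1-x$, the end $b=1$ is the case where all exponents vanish, and then $\xi^1(u)=-P(1)$.

Let $\pi_w$ and $\pi_s$ be the projections on the components with $\alpha_i<1$ and $\alpha_i\ge1$. The matrix $D$ commutes with them and with $\Lambda$, so $\Di\pi_w$ is integrable.

Suppose that $\ell^ku\in V_0$ for all $k\ge0$. Then $P\in H^1(0,1)^n$ and $\Lambda^{-1}P\in H$, whence $\pi_sP(0)=0$. If $u$ and $\ell u$ are $O(x^{-\sigma})$ with $0\le\sigma<1/2$, then $P-P(0)=O(x^{1-\sigma})$, and so
\[
u'=\Di\pi_wP(0)+O(x^{-\sigma-K/2}).
\]
Hence $u=O(x^{-\max(\sigma-h/2,0)})$. We start from \eqref{hardy} and repeat this step finitely many times. It follows that $\|u\|_{L^\infty}+\|u'\|_{L^1}\le C\sum_{k\le k_0}\|\ell^ku\|_V$ for a fixed $k_0$. Set $\xi^0(u)=\pi_su(0)+\pi_wP(0)$. Two integrations give
\begin{equation}\label{volterra}
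u=g\,\xi^0(u)+\cJ_0u+\cJ_1\ell u,\qquad g(x)=\pi_s+\int_0^x\Di\pi_w\,dy,
\end{equation}
where
\[
\cJ(\lambda)u=(\cJ_0+\lambda\cJ_1)u=\int_0^x\Di(y)\Big(F^*(y)u(y)+\int_0^y(\lambda-A^*)u\Big)dy .
\]
For $\mu\ge0$, the operators $\cJ_0$ and $\cJ_1$ map functions that are $O(x^\mu)$ to functions that are $O(x^{\mu+h})$.

Let $\mathbb E$ be the additive monoid generated by $1$, the numbers $1-\alpha_i/2$, and the positive numbers among the $1-\alpha_i$. It is locally finite. Consider the series $\sum_{\mu\in\mathbb E}c_\mu x^\mu$ with the norm $\sum|c_\mu|\delta^\mu$. For small $\delta$, the matrices $g$, $(D^*)^{-1}$, $F_0^*$, $A^*$ are such series, with bounded norms. Termwise integration shows that $\cJ(\lambda)$ has norm at most $C(1+|\lambda|)\delta^h$ on this space, and the same bound holds on $L^\infty(0,\delta)$.

For $\delta=c(1+|\lambda|)^{-1/h}$, the equation $u=g\xi+\cJ(\lambda)u$ therefore has the unique bounded solution $u=\Phi^0\xi$, where
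\begin{equation}\label{neumann}
\Phi^0=\sum_{l\ge0}\cJ(\lambda)^lg .
\end{equation}
Only the terms with $lh\le\mu$ contribute to $x^\mu$, so $\Phi^0_\mu$ is a polynomial. This $u$ solves $\ell u=\lambda u$ and has $U(0)=(\pi_s\xi,\pi_w\xi)$ and $\pi_sP=O(x)$. Its continuation to $(0,1]$ thus lies in $V_0$. By \eqref{volterra}, every solution in $V_0$ is obtained in this way. Since $|U(\delta)|\le C|\xi|$, Proposition \ref{transfer} gives the bound on $\Phi^0(1,\lambda)$. This proves (1).

For a trajectory, iterating \eqref{volterra} gives
\[
w=\sum_{l<l_0}\cJ(\partial_t)^lg\,\xi^0(w)+\cJ(\partial_t)^{l_0}w .
\]
Choosing $l_0h\ge M$ yields (2).
\end{proof}

Let $\cN(\lambda)$ be the space of solutions of $\ell u=\lambda u$ on $(0,1]$ with $B^*u\equiv0$; no boundary condition is imposed. Let $\nu=\min_\lambda\dim\cN(\lambda)$. We describe $\cN(\lambda)$ by the construction of Silverman and Meadows \cite{SM}, applied in the variable $x$:
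\[
\cC_0=(B^*,0),\qquad \cC_{j+1}=\gamma_{j+1}\,(\partial_x\cC_j+\cC_j\mathbb A).
\]
In the class (An) we take $\gamma_j=1$. In the class (Co) we take $\gamma_j=a$ for odd $j$ and $\gamma_j=1$ for even $j$, which gives matrices independent of $x$:
\begin{equation}\label{Cconst}
\cC_{2k}=(B^*M_\lambda^k,\,0),\qquad \cC_{2k+1}=(0,\,B^*M_\lambda^k(D^*)^{-1}),\qquad M_\lambda=(D^*)^{-1}(\lambda-A^*).
\end{equation}
In both classes $\cC_j$ is polynomial in $\lambda$ and analytic in $x\in(0,1]$.

\begin{proposition}\label{interior}
The Cauchy data at $x\in(0,1]$ of the elements of $\cN(\lambda)$ form the space $\bigcap_j\Ker\cC_j(x,\lambda)$. If $\ell u=\lambda u$ and $B^*u=0$ on a set of positive measure, then $u\in\cN(\lambda)$.
\end{proposition}

\begin{proof}
For a solution of \eqref{ode}, the locally Lipschitz functions $f_j=\cC_jU$ satisfy $f_0=B^*u$ and $f_{j+1}=\gamma_{j+1}f_j'$. So they all vanish if $u\in\cN(\lambda)$. Conversely, suppose they all vanish at one point. In the class (An), $f_0\equiv0$ by analyticity. In the class (Co), $f_0\equiv0$ because the common kernel is independent of $x$ and invariant under $\mathbb A(x,\lambda)$. For the last assertion, the derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence all the $f_j$ vanish at almost every point of the given set.
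\end{proof}

It follows that $\dim\cN(\lambda)=\nu$ outside a finite set, and that the rows of the $\cC_j$ have maximal rank $r=2n-\nu$. Choose $r$ rows of $\cC_0,\dots,\cC_N$ forming a matrix $\cC(x,\lambda)$ with an $r\times r$ minor $p(x,\lambda)\not\equiv0$. Let $\mathcal Q$ be the adjugate of the corresponding submatrix, completed by zero rows so that $\cC\mathcal Q=p\,\Id$. (If $r=0$, take $p=1$ and $\mathcal Q\cC=0$.) Where $p\ne0$, the columns of $p\,\Id-\mathcal Q\cC$ are Cauchy data of elements of $\cN(\lambda)$, and the $\nu$ columns not used in the minor form a basis. Consequently,
\begin{equation}\label{cramer}
\cC_0(x)\,\cT(x,y,\lambda)\,(p\,\Id-\mathcal Q\cC)(y,\lambda)=0,\qquad\text{and}\qquad p\,\Id=\mathcal Q\cC\ \text{ if }\nu=0 .
\end{equation}
By continuity these identities hold for all $x,y,\lambda$.

\begin{proposition}\label{const}
In the class {\rm(Co)}, {\rm(FH)} is equivalent to \eqref{kalman}, and it implies $\nu=0$.
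\end{proposition}

\begin{proof}
Expand $u$ in the eigenfunctions of the scalar operator, with coefficients $\xi_p\in\C^n$. The equations $Lu=\lambda u$ and $B^*u=0$ become $L_p^*\xi_p=\lambda\xi_p$ and $B^*\xi_p=0$ for all $p$. The equivalence is therefore the Hautus lemma for matrices.

If $\cN(\lambda)\ne\{0\}$, then by \eqref{Cconst} $M_\lambda$ has an eigenvector $\xi\in\Ker B^*$. If $\mu$ is its eigenvalue, then $(\mu D^*+A^*)\xi=\lambda\xi$. The observability matrix of $(\mu D^*+A^*,B^*)$ is polynomial in $\mu$, and under \eqref{kalman} it has rank $n$ at $\mu=-\lambda_1$. So only finitely many $\mu$, and hence finitely many $\lambda$, can occur.
\end{proof}

For the rest of this section we assume (An). Let $\cN_b(\lambda)$ be the subspace of $\cN(\lambda)$ defined by the boundary condition at $b$. By Proposition \ref{frob}, $\cN_b(\lambda)=\Phi^b\Ker\cK^b(\lambda)$. Its dimension equals its minimum $\nu_b$ outside a finite set, and
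\[
\text{(R)}\iff\nu_0\nu_1=0 .
\]
We first describe $\cN(\lambda)$ for large $\lambda$.

\begin{lemma}\label{graph}
Let $\nu\ge1$ and $\lambda=\pm k^2$. On an open interval where \eqref{ode} and $B$ are analytic, let $w=S(x,k)U$, where $S$ and $S^{-1}$ are Laurent polynomials in $k$ with analytic coefficients. Write \eqref{ode} as $w'=\mathbb Hw$. There are a set $J$ of $\nu$ coordinates and a discrete set $X$ with the following property. Near each $x\notin X$ and for large $|k|$, the values $w(x)$ of the elements of $\cN(\lambda)$ form a graph $w_{J^c}=R(x,k)w_J$, where $R=\sum_{l\ge0}R_l(x)k^{-l}$ is analytic in $(x,1/k)$. With indices $1,2$ for $J,J^c$,
\begin{equation}\label{riccati}
R'=\mathbb H_{21}+\mathbb H_{22}R-R\,\mathbb H_{11}-R\,\mathbb H_{12}R .
\end{equation}
\end{lemma}

\begin{proof}
Apply $S$ to the basis constructed before \eqref{cramer}. The $\nu\times\nu$ minors of the resulting matrix are Laurent polynomials in $k$. Let $J$ index one of highest degree. Let $X$ consist of the zeros of its leading coefficient and of the leading coefficient of $p$. Up to sign, the entries of $R$ are quotients of other minors by this one, so they are analytic at $1/k=0$. Differentiating $w_{J^c}=Rw_J$ gives \eqref{riccati}.
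\end{proof}

\begin{theorem}\label{dims}
Assume {\rm(An)} and let $n'=n-\max_x\rank B(x)$.
\begin{enumerate}
\item $\nu$ is even.
\item $\nu_0+\nu_1\le\nu$, and $\nu-\nu_b\le n'$ for $b=0,1$.
\item If $\nu_0+\nu_1=\nu$ and $\nu_0\ge1$, then {\rm(FH)} fails for infinitely many $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: parity.} We may suppose $\nu\ge1$. Apply Lemma \ref{graph} with $\lambda=k^2$ and $w=(u,P/k)$. Then
\[
\mathbb H=k\Theta+O(1),\qquad \Theta=\begin{pmatrix}0&\Di\\ \Id&0\end{pmatrix}.
\]
Fix $x\notin X$ and let $W$ be the graph of $R_0(x)$, which has dimension $\nu$. The terms of order $k$ in \eqref{riccati} say that $\Theta W\subset W$. Replacing $k$ by $-k$ does not change $\cN(\lambda)$, so $W$ is also invariant under $\diag(\Id,-\Id)$. This involution anticommutes with the invertible matrix $\Theta$. Hence its two eigenspaces in $W$ have the same dimension, which proves (1).

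\textbf{Step 2: growth for large real $\lambda$.} For a solution of \eqref{ode} put $\mathcal E=\re\langle P,u\rangle$. For large real $\lambda$,
\begin{equation}\label{energy}
\begin{aligned}
\mathcal E'&=\re\langle(\lambda-A^*)u,u\rangle+\re\big\langle\Lambda^{-1}P,(D^*)^{-1}(\Lambda^{-1}P+F_0^*u)\big\rangle\\
&\ge c\big(\lambda|u|^2+|\Lambda^{-1}P|^2\big)\ge c\sqrt\lambda\,|\mathcal E| .
\end{aligned}
\end{equation}
Let $u=\Phi^0\xi$. Then $\mathcal E(0)=0$ and $|U(0)|=|\xi|$. By \eqref{neumann} and $P'=(\lambda-A^*)u$, we have $|U|\ge|\xi|/2$ on an interval $(0,\lambda^{-C})$. So \eqref{energy} gives $\mathcal E(1)\ge c\lambda^{-C}e^{c\sqrt\lambda}|\xi|^2$. It also gives
\[
|P(1)|^2\le C\int_0^1\big(|P|^2+\lambda^2|u|^2\big)dx\le C\lambda\,\mathcal E(1).
\]
As $\mathcal E(1)\le|P(1)||u(1)|$, we obtain $\mathcal E(1)\le C\lambda|u(1)|^2$. Therefore, for large $\lambda$,
\begin{equation}\label{growth}
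|\Phi^0(1,\lambda)\xi|\ge e^{c\sqrt\lambda}|\xi| .
\end{equation}
In particular $\cN_0(\lambda)\cap\cN_1(\lambda)=\{0\}$, and so $\nu_0+\nu_1\le\nu$.

\textbf{Step 3: codimensions.} Fix a large real $\lambda$ at which the three dimensions are minimal. For $x$ outside a finite set, the values $u(x)$, $u\in\cN(\lambda)$, lie in the $n'$-dimensional space $\Ker B^*(x)$. By continuity, the map $u\mapsto u(x)$ has rank at most $n'$ on $\cN(\lambda)$ for every $x\in(0,1]$. Taking $x=1$ gives $\nu-\nu_1\le n'$.

For $b=0$ we may suppose $\nu>n'$. Choose $\delta_j\to0$ and subspaces of $\cN(\lambda)$ of dimension $\nu-n'$ whose elements vanish at $\delta_j$. Along a subsequence they converge to a subspace of the same dimension. Each element $u$ of the limit is a limit in $\cN(\lambda)$ of functions $u^j$ with $u^j(\delta_j)=0$. Integrating \eqref{energy} over $(\delta_j,1)$ shows that the functions $u^j\mathbf 1_{(\delta_j,1)}$ are bounded in the Hilbert space $V_0$. Hence $u\in V_0$, and $\nu_0\ge\nu-n'$. This proves (2).

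\textbf{Step 4: eigenfunctions.} The polynomial vectors annihilated by $\cK^0$ form a submodule of $\C[\lambda]^n$ of rank $\nu_0$. Its quotient is torsion free, so it is a direct summand. It therefore has a basis $\xi_1,\dots,\xi_{\nu_0}$ that is linearly independent at every $\lambda$. Put
\[
\Xi(\lambda)=\Phi^0(1,\lambda)\xi_1(\lambda)\wedge\dots\wedge\Phi^0(1,\lambda)\xi_{\nu_0}(\lambda).
\]
The factors belong to $\{u(1):u\in\cN(\lambda)\}$. Outside a finite set of $\lambda$, this space has dimension $\nu-\nu_1=\nu_0$, and by Proposition \ref{interior} it has a polynomial basis. Thus $\Xi=\Delta\,\varpi$, where $\Delta$ is scalar and $\varpi$ is a polynomial multivector with coprime coordinates.

By B\'ezout's identity, $\Delta$ is a combination of the coordinates of $\Xi$ with polynomial coefficients. So it is entire of order at most $1/2$. By \eqref{growth} it is not a polynomial, and Hadamard's theorem shows that it has infinitely many zeros. At each zero, a nontrivial combination of the $\Phi^0\xi_j$ vanishes at $x=1$. This combination is an eigenfunction of $L$ annihilated by $B^*$.
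\end{proof}

\begin{corollary}\label{corank}
In case {\rm(a)}, {\rm(FH)} implies {\rm(R)}.
\end{corollary}

\begin{proof}
Suppose that (FH) holds and $\nu_0,\nu_1\ge1$. By (2) and (3), $\nu_0+\nu_1<\nu$. Then $\nu_1<\nu-\nu_0\le2$ and $\nu_0<\nu-\nu_1\le2$. So $\nu_0=\nu_1=1$ and $\nu=3$, which contradicts (1).
\end{proof}

We turn to case (b). Two diffusion coefficients with different exponents cross at a point of $(0,\infty)$, and there a wave in one component excites the other if they are coupled. Step 2 below is the first order form of the classical Landau--Zener computation of this effect.

\begin{proposition}\label{diagonal}
Consider case {\rm(b)}. If $(A,B)$ is not accessible, then {\rm(R)} and {\rm(FH)} both fail. If it is accessible, then $\nu=0$, so {\rm(R)} holds. If it is accessible and $1,\alpha_1,\dots,\alpha_n$ are linearly independent over $\mathbb Q$, then {\rm(FH)} holds.
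\end{proposition}

\begin{proof}
Let $(e_j)$ be the canonical basis of $\C^n$. Call a set $J'$ of indices \emph{closed} if $B^*e_j=0$ and $A_{ji}=0$ for all $j\in J'$ and $i\notin J'$. Accessibility means that no nonempty set is closed.

\textbf{Step 1.} Let $J'\ne\emptyset$ be closed. The functions with values in $\operatorname{span}\{e_j:j\in J'\}$ are preserved by $\ell$ and annihilated by $B^*$. So $\nu_0,\nu_1\ge|J'|$, and (R) fails. For the subsystem indexed by $J'$, with zero control matrix, the three dimensions are $2|J'|$, $|J'|$ and $|J'|$. By Theorem \ref{dims}(3), (FH) fails too.

\textbf{Step 2.} Suppose $\nu\ge1$. We construct a nonempty closed set. Write $\mathsf a_i=d_ix^{\alpha_i}$. The equation and the elements of $\cN(\lambda)$ extend analytically to $(0,\infty)$. Take $\lambda=-k^2$ and use the Liouville variables
\[
v_i=\mathsf a_i^{1/4}u_i,\qquad w_{i,\pm}=\frac12\Big(v_i\pm\frac{\sqrt{\mathsf a_i}}{\ii k}\,v_i'\Big).
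\]
There are analytic functions $q_i$, independent of $k$, such that
\[
(\sqrt{\mathsf a_i}\,\partial_x)^2v_i+k^2v_i=q_iv_i-\sum_j\overline{A_{ji}}\,(\mathsf a_i/\mathsf a_j)^{1/4}v_j .
\]
Hence $\mathbb H=\ii k\,\Theta(x)+k^{-1}E(x)$, where $\Theta$ is diagonal with entries $\pm\mathsf a_i^{-1/2}$ and
\[
E_{(i,\sigma),(j,\sigma)}=\tfrac{\sigma\ii}2\,\overline{A_{ji}}\,(\mathsf a_i\mathsf a_j)^{-1/4}\qquad(i\ne j,\ \sigma=\pm).
\]
Apply Lemma \ref{graph}, and add to $X$ the points where two of the $\mathsf a_i$ coincide. Outside $X$ the entries of $\Theta$ are distinct. The terms of order $k$ and $1$ in \eqref{riccati} then give $R_0=R_1=0$, so
\begin{equation}\label{Rsmall}
R(x,k)=O(k^{-2})\qquad(x\notin X).
\end{equation}
Choose a sign $\sigma$ such that $J'=\{j:(j,\sigma)\in J\}$ is not empty. Let $j\in J'$ and $x_-\notin X$. By \eqref{Rsmall}, some element of $\cN(-k^2)$ has $w(x_-)=e_{j,\sigma}+O(k^{-2})$. Letting $k\to\infty$ gives $B^*e_j=0$.

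Now suppose that $A_{ji}\ne0$ for some $i\notin J'$. Let $x_*$ be the unique positive point where $\mathsf a_i=\mathsf a_j$. Take $x_-<x_*<x_+$ with $x_\pm\notin X$, and the solution just described, with $k\to+\infty$. The function $\tilde w=\exp(-\ii k\int_{x_-}^x\Theta)\,w$ satisfies $|\tilde w'|\le Ck^{-1}|\tilde w|$. So $\tilde w=e_{j,\sigma}+O(k^{-1})$ on $[x_-,x_+]$. Inserting this in the equation for $\tilde w$, we get
\[
\tilde w_{i,\sigma}(x_+)=\frac1k\int_{x_-}^{x_+}E_{(i,\sigma),(j,\sigma)}(x)\,e^{\ii k\phi(x)}dx+O(k^{-2}),\qquad \phi'=\sigma\big(\mathsf a_j^{-1/2}-\mathsf a_i^{-1/2}\big).
\]
The only critical point of $\phi$ is $x_*$, and it is nondegenerate because $\alpha_i\ne\alpha_j$. By stationary phase, $|w_{i,\sigma}(x_+)|\ge ck^{-3/2}$. As $w$ is bounded, this contradicts \eqref{Rsmall} at $x_+$. Thus $J'$ is closed.

\textbf{Step 3.} Assume accessibility and rational independence. Put $\beta_i=2-\alpha_i$, and let $u=\Phi^0\xi$ be an eigenfunction. In \eqref{neumann},
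\[
g\xi=\pi_s\xi+\sum_{\alpha_i<1}\frac{\xi_i\,x^{\beta_i-1}}{d_i(\beta_i-1)}e_i,\qquad
\cJ(\lambda)(x^\mu e_j)=\sum_i\frac{\lambda\delta_{ij}-\overline{A_{ji}}}{d_i(\mu+1)(\mu+\beta_i)}\,x^{\mu+\beta_i}e_i .
\]
The terms generated by $\pi_s\xi$ have exponents $\mathbf k\cdot\beta$, and those generated by $\pi_w\xi$ have exponents $\mathbf k\cdot\beta-1$, with $\mathbf k\in\mathbb N^n$. All these exponents are distinct.

Since $u(1)=0$, $u$ is not constant. So in one of the two families some term with $|\mathbf k|=1$ is nonzero. Let $c_{\mathbf k}$ be the coefficients of that family. Each $c_{e_i}$ is a multiple of $e_i$, and $J_0=\{i:c_{e_i}\ne0\}$ is not empty.

Take a shortest chain $i_0,\dots,i_l$ leading from $J_0$ to a nonzero row of $B$. Its indices are distinct. Let $\mathbf k=e_{i_0}+\dots+e_{i_l}$. The coefficient $c_{\mathbf k}$ is a sum over the orderings $j_0,\dots,j_l$ of these indices. An ordering contributes a nonzero multiple of $e_{j_l}$ if $j_0\in J_0$ and $A_{j_0j_1}\cdots A_{j_{l-1}j_l}\ne0$, and contributes nothing otherwise. By minimality, $i_0$ is the only index of the chain in $J_0$, and $A_{i_ri_{r'}}=0$ for $r'>r+1$. So only the original ordering contributes. Thus $B^*c_{\mathbf k}\ne0$ and $B^*u\not\equiv0$.
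\end{proof}

\section{Interpolation estimates}

\subsection{Three auxiliary estimates}
The first is the classical propagation of smallness from a measurable set, a form of the two-constants theorem; see \cite{AE,AEWZ}.

\begin{lemma}\label{analytic}
Let $O\subset\C$ be a bounded domain containing $[\frac12,1]$, let $O'\subset O$ be compact, and let $\kappa>0$. There are $C>0$ and $\theta\in(0,1)$ such that
\[
\sup_{O'}|f|\le C\,\big(\sup_O|f|\big)^{1-\theta}\Big(\int_E|f|\,dt\Big)^\theta
\]
for every bounded holomorphic $f$ on $O$ and every measurable $E\subset[\frac12,1]$ with $|E|\ge\kappa$.
\end{lemma}

The second recovers weighted derivatives from values on a measurable set.

\begin{lemma}\label{deriv}
Let $I\subset(0,1)$ be a compact interval, let $S\subset I$ have measure at least $\kappa>0$, and let $0<\rho\le|I|$. There is $y\in I$, depending only on $S$ and $\rho$, with the following property. If $f_0,\dots,f_N$ are $M$-Lipschitz on $I$ and $f_{j+1}=\gamma_{j+1}f_j'$ almost everywhere for $j<N$, then
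\[
\max_{j\le N}|f_j(y)|\le C\big(\rho^{-N}\sup_S|f_0|+\rho M\big).
\]
Here $C$ depends only on $I$, $N$, $\kappa$ and the bounds of the $\gamma_j$ on $I$.
\end{lemma}

\begin{proof}
Some interval $I'\subset I$ of length $\rho$ has $|S\cap I'|\ge\kappa\rho/2$. Let $y$ be any point of $I'$. The set $S\cap I'$ contains $2^N$ points at mutual distances at least $c\rho$. We may assume that the $f_j$ are scalar and real.

We claim that the convex hull of any $2^j$ of these points contains a point where $|f_j|\le C\rho^{-j}\sup_S|f_0|$. This is clear for $j=0$. For $j\ge1$, apply the claim for $j-1$ to the left half and to the right half of the points. We obtain $y_1,y_2$ with $y_2-y_1\ge c\rho$. Since $\gamma_j>0$, there is $y'\in[y_1,y_2]$ with
\[
f_{j-1}(y_2)-f_{j-1}(y_1)=f_j(y')\int_{y_1}^{y_2}\frac{dx}{\gamma_j}.
\]
This proves the claim. The lemma follows, since $f_j$ varies by at most $\rho M$ on $I'$.
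\end{proof}

The third solves the equation in the $x$ direction by a series of time derivatives, as in the flatness approach \cite{MRR}. Write $\cT=\sum_k\cT_k(x,y)\lambda^k$ and $\cT(x,y,\partial_t)=\sum_k\cT_k(x,y)\partial_t^k$.

\begin{lemma}\label{sideways}
Let $x,y\in[\delta,1]$. If $f$ is holomorphic and bounded by $M$ on the disc of center $z$ and radius $\rho$, then
\[
|\cT(x,y,\partial_t)f(z)|\le C\delta^{-K}e^{C/\rho}M .
\]
The Cauchy data $W$ of any trajectory satisfy $W(z,x)=\cT(x,y,\partial_t)W(z,y)$.
\end{lemma}

\begin{proof}
Proposition \ref{transfer} and Cauchy's inequality on $|\lambda|=k^2$ give $|\cT_k|\le\delta^{-K}C^{k+1}/(k!)^2$. As $|\partial_t^kf(z)|\le k!\rho^{-k}M$, the estimate follows. Next, $\partial_y\cT=-\cT\mathbb A(y,\lambda)$ and $\partial_yW=\mathbb A(y,\partial_t)W$. Hence
\[
\partial_y\sum_{k\le l}\cT_k(x,y)\,\partial_t^kW(z,y)=\cT_l(x,y)\,\mathbb A_1\,\partial_t^{l+1}W(z,y),
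\]
which tends to $0$ uniformly on $[\delta,1]$. The full sum is thus independent of $y$, and at $y=x$ it equals $W(z,x)$.
\end{proof}

\subsection{An interpolation estimate for the adjoint system}
Call a compact interval $I\subset(0,1)$ \emph{regular} if the leading coefficient of $p(x,\lambda)$, as a polynomial in $\lambda$, has no zero on $I$. This coefficient is analytic, so countably many regular intervals cover almost all of $(0,1)$.

\begin{theorem}\label{interp}
Assume either {\rm(Co)} and $\nu=0$, or {\rm(An)} and {\rm(R)}. Let $I$ be a regular interval. There is a Riesz projection $\Pi$ of $L$, of finite rank, with the following property. For each $\kappa>0$ there are $C>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{interpineq}
\sup_{\tau/2\le t\le\tau}\|(\Id-\Pi)\varphi(t)\|\le e^{C/\tau}\|\varphi_0\|^{1-\theta}\Big(\iint_\Gamma|B^*\varphi|\,dx\,dt\Big)^\theta
\end{equation}
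for all $\varphi_0\in H$, all $\tau\in(0,1]$, and all measurable $\Gamma\subset(\tau/2,\tau)\times I$ with $|\Gamma|\ge\kappa\tau$.
\end{theorem}

\begin{proof}
We may assume that $\|\varphi_0\|=1$ and that the integral is at most $1$. Let $\varepsilon\in(0,1]$ be any upper bound for it. Put
\[
O_\eta=\{z\in\C:\operatorname{dist}(z,[\tau/2,\tau])<\eta\tau\}.
\]
For a small fixed $\eta$, analyticity of the semigroup gives $\|\varphi(z)\|_{D(L^k)}\le C_k\tau^{-k}$ on $O_\eta$.

Call a holomorphic function \emph{small} if it is bounded by $e^{C/\tau}\varepsilon^\theta$ on $O_\eta$, for some positive $C,\theta,\eta$ independent of $\tau,\Gamma,\varphi_0,\varepsilon$. These three constants will change finitely many times. By Cauchy's inequality, derivatives of small functions are small.

\textbf{Step 1: from $\Gamma$ to one point.} Let $U$ be the Cauchy data of $\varphi$, and put $f_j(z,x)=\cC_j(x,\partial_t)U(z,x)$ for $j\le N$. Then $f_0=B^*\varphi$ and $f_{j+1}=\gamma_{j+1}\partial_xf_j$. For $z\in O_\eta$, the $f_j(z,\cdot)$ are Lipschitz on $I$ with constant $C\tau^{-C}$.

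Let $\Gamma^x=\{t:(t,x)\in\Gamma\}$. The points $x$ with $|\Gamma^x|\ge\kappa\tau/2$ form a set of measure at least $\kappa$. By Chebyshev's inequality, it has a subset $S$ with $|S|\ge\kappa/2$ on which $\int_{\Gamma^x}|f_0|\,dt\le2\varepsilon/\kappa$. After rescaling time, Lemma \ref{analytic} shows that $f_0(\cdot,x)$ is small, uniformly in $x\in S$. Now apply Lemma \ref{deriv} with $\rho=|I|\varepsilon^{\theta/(N+1)}$. It gives a point $y\in I$, independent of $z$, such that $\cC(y,\partial_t)U(\cdot,y)$ is small.

\textbf{Step 2: from one point to the whole interval.} Let $w=p(y,L)\varphi$. Its Cauchy data are $p(y,\partial_t)U$. By Lemma \ref{sideways} and \eqref{cramer},
\[
B^*(x)w(z,x)=\cC_0(x)\,\cT(x,y,\partial_t)\,\mathcal Q(y,\partial_t)\,\cC(y,\partial_t)U(z,y).
\]
Therefore
\begin{equation}\label{everywhere}
|B^*(x)w(z,x)|\le x^{-K}e^{C/\tau}\varepsilon^\theta\qquad(0<x\le1,\ z\in O_\eta).
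\end{equation}
If $\nu=0$, the second identity in \eqref{cramer} gives the same bound for $|w(z,x)|$. In that case we put $q=1$ and $\tilde w=w$; then \eqref{away} below holds, and we go to Step 4.

\textbf{Step 3: the boundary condition.} Assume (An) and (R) at the end $b$, and let $s=|x-b|$. Choose $M$ so that the blocks $\cK^b_\mu$ with $\mu<M$ contain an $n\times n$ minor $q(\lambda)\not\equiv0$. Put $\xi(z)=\xi^b(w(z))$ and $c_\mu=\cK^b_\mu(\partial_t)\xi$. Multiplying \eqref{expansion} by the Taylor expansion of $B^*$ gives
\[
\Big|B^*w(z,x)-\sum_{\mu<M}s^\mu c_\mu(z)\Big|\le e^{C/\tau}s^M .
\]
The finitely many powers $s^\mu$, $\mu<M$, are linearly independent on $[\frac12,1]$. Rescaling to $s\in[\rho/2,\rho]$ and using \eqref{everywhere}, we find
\[
\rho^\mu|c_\mu(z)|\le e^{C/\tau}\big(\rho^{-K}\varepsilon^\theta+\rho^M\big)\qquad(\mu<M,\ 0<\rho\le\tfrac12).
\]
The choice $\rho=\frac12\varepsilon^{\theta/(M+K)}$ shows that these $c_\mu$ are small. By Cramer's rule, $q(\partial_t)\xi$ is small.

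Let $\tilde w=q(L)w$, so that $\xi^b(\tilde w)=q(\partial_t)\xi$. By \eqref{expansion} with $M=3$, both $\tilde w$ and $\partial_t\tilde w$ are bounded by $e^{C/\tau}(\varepsilon^\theta+s^3)$ for $s\le\frac12$. The same bound holds for the flux
\[
\tilde P(x)=\tilde P(b)+\int_b^x(\partial_t-A^*)\tilde w,
\]
since $|\tilde P(b)|\le|\xi^b(\tilde w)|$. We apply Lemma \ref{sideways} from the point where $s=\delta$, with $0<\delta\le\frac12$. This gives
\begin{equation}\label{away}
|\tilde w(t,x)|\le e^{C/\tau}\delta^{-K}(\varepsilon^\theta+\delta^3)\qquad(\delta\le x\le1,\ \tau/2\le t\le\tau).
\end{equation}

\textbf{Step 4: conclusion.} On $(0,\delta)$ we use \eqref{hardy} and $\|\tilde w(t)\|_V\le C\tau^{-C}$. With \eqref{away} this yields
\[
\|\tilde w(t)\|\le e^{C/\tau}\big(\delta^{-K}\varepsilon^\theta+\delta^{3-K}+\delta^h\big).
\]
Taking $\delta=\frac12\varepsilon^{\theta/2}$, we obtain $\|\tilde w(t)\|\le e^{C/\tau}\varepsilon^{\theta h/2}$.

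Recall that $\tilde w=q(L)p(y,L)\varphi$. Since $I$ is regular, the polynomials $q\,p(y,\cdot)$, $y\in I$, have the same degree, their leading coefficients are bounded away from zero, and their roots lie in a fixed closed disc. Let $\Pi$ be the Riesz projection for the eigenvalues of $L$ in that disc. The resolvent of $L$ restricted to $\Ker\Pi$ is bounded on the disc. Hence $\|(\Id-\Pi)\varphi(t)\|\le C\|\tilde w(t)\|$, uniformly in $y$. This proves \eqref{interpineq}.
\end{proof}

\section{Null controllability of problem \eqref{syst}}

We pass from \eqref{interpineq} to observability by the telescoping method of Miller \cite{Mi}, in the form used for measurable sets in \cite{PW,AEWZ}.

\begin{lemma}\label{tele}
Given $C>0$ and $\theta\in(0,1)$, put $C_1=(C+1-\theta)/\theta$ and $\varrho=C_1/(C_1+1)$. Let $t_j=t_\infty+\varrho^j\sigma$ with $t_\infty\ge0$ and $\sigma>0$, and let $\tau_j=t_j-t_{j+1}$. If $o_j\ge0$ and
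\begin{equation}\label{step}
\|\varphi(t_j)\|\le e^{C/\tau_j}\|\varphi(t_{j+1})\|^{1-\theta}o_j^\theta\qquad(j\ge0),
\end{equation}
then $\|\varphi(t_0)\|\le e^{C_1/\tau_0}\sum_jo_j$.
\end{lemma}

\begin{proof}
Young's inequality gives $\|\varphi(t_j)\|\le e^{-1/\tau_j}\|\varphi(t_{j+1})\|+e^{C_1/\tau_j}o_j$. As $(C_1+1)/\tau_j=C_1/\tau_{j+1}$, this reads
\[
e^{-C_1/\tau_j}\|\varphi(t_j)\|-e^{-C_1/\tau_{j+1}}\|\varphi(t_{j+1})\|\le o_j .
\]
It remains to sum over $j$.
\end{proof}

The projection $\Pi$ is removed by a compactness-uniqueness argument; see \cite{Ol} for this method in null controllability.

\begin{theorem}\label{observ}
Assume {\rm(FH)}, together with either {\rm(Co)} and $\nu=0$, or {\rm(An)} and {\rm(R)}. Then \eqref{obs} holds. If $G=(0,T)\times\omega$ and $T\le1$, it holds with $C_G=e^{C/T}$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Choose $T_1\in(0,T)$ such that $\hat G$ has positive measure both in $\{t<T_1\}$ and in $\{t>T_1\}$. Choose a regular interval $I$ such that $\zeta(t)=|\{x\in I:(t,x)\in\hat G\}|$ has a Lebesgue point $t_\infty\in(0,T_1)$ with $\zeta(t_\infty)=4\kappa>0$. Let $\Pi$ and $\theta$ be given by Theorem \ref{interp}.

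For a sequence $(t_j)$ as in Lemma \ref{tele}, with $\sigma\le\min(1,T_1-t_\infty)$, set
\[
\Gamma_j=\hat G\cap\big((t_j-\tau_j/2,t_j)\times I\big),\qquad o_j=\iint_{\Gamma_j}|B^*\varphi|+\tau_j\|\Pi\varphi(T_1)\| .
\]
Since $\Pi$ has finite rank, $\|\Pi\varphi(t_j)\|\le C\min\big(\|\varphi(t_{j+1})\|,\|\Pi\varphi(T_1)\|\big)$. Together with Theorem \ref{interp}, this gives \eqref{step} whenever $|\Gamma_j|\ge\kappa\tau_j$, with a constant independent of $\varrho$ and $\sigma$. This constant fixes $\varrho$. As $t_j-t_\infty=\tau_j/(1-\varrho)$, for small $\sigma$ and all $j$ we have
\[
|\Gamma_j|\ge2\kappa\tau_j-\int_{t_\infty}^{t_j}|\zeta-\zeta(t_\infty)|\,dt\ge\kappa\tau_j .
\]
Lemma \ref{tele} now yields
\begin{equation}\label{modulo}
\|\varphi(T_1)\|\le C\iint_{\hat G}|B^*\varphi|+C\|\Pi\varphi(T_1)\| .
\end{equation}

\textbf{Step 2.} We show that the last term can be dropped, which proves \eqref{obs}. Otherwise there are solutions $\varphi^k$ with $\|\varphi^k(T_1)\|=1$ and $\iint_{\hat G}|B^*\varphi^k|\to0$. Let $\psi$ be a weak limit point of $\varphi^k(T_1)$. By \eqref{modulo}, $\Pi\psi\ne0$. Moreover $B^*e^{(t-T_1)L}\psi=0$ almost everywhere on $\hat G\cap\{t>T_1\}$.

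By Fubini's theorem and analyticity in time, there is a set $\omega'$ of positive measure such that $\psi$ belongs to
\[
\mathcal U=\{u\in H:\ B^*e^{tL}u=0\text{ a.e. on }\omega'\text{ for all }t>0\}.
\]
This closed subspace is invariant under the semigroup. The resolvent set of $L$ is connected, so $\mathcal U$ is invariant under every resolvent, and hence under $\Pi$. Thus $\Pi\,\mathcal U$ is a nonzero finite-dimensional invariant subspace of $\mathcal U$, and it contains an eigenfunction $u$. By Proposition \ref{interior}, $B^*u\equiv0$, which contradicts (FH).

\textbf{Step 3.} Let $G=(0,T)\times\omega$. Take a regular interval $I$ with $|\omega\cap I|>0$, and let $l$ be the rank of the corresponding $\Pi$. By the Cayley--Hamilton theorem, Proposition \ref{interior} and (FH), the expression $\sum_{k<l}\|B^*L^ku\|_{L^1(\omega)}$ is a norm on the range of $\Pi$. Taylor's formula at $t=\tau$ and the equivalence of norms on polynomials of degree less than $l$ then give
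\[
\int_{\tau/2}^\tau\|B^*\Pi\varphi(t)\|_{L^1(\omega)}\,dt\ge(c\tau^l-C\tau^{l+1})\,\|\Pi\varphi(\tau)\| .
\]
On the left, write $\Pi\varphi=\varphi-(\Id-\Pi)\varphi$ and use \eqref{interpineq} with $\Gamma=(\tau/2,\tau)\times(\omega\cap I)$. For small $\tau$ we obtain
\[
\|\varphi(\tau)\|\le e^{C/\tau}\|\varphi_0\|^{1-\theta}\Big(\int_{\tau/2}^\tau\!\int_\omega|B^*\varphi|\,dx\,dt\Big)^\theta .
\]
Lemma \ref{tele} with $t_\infty=0$ and $\sigma=T$ gives $C_G=e^{C/T}$ for small $T$. Enlarging $C$ covers all $T\le1$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{alg}]
The solutions of \eqref{syst} and of the adjoint system satisfy
\begin{equation}\label{dual}
\langle Y(T),\varphi_0\rangle=\langle Y_0,\varphi(T)\rangle+\iint_G\langle v(t,x),B^*\varphi(T-t,x)\rangle\,dx\,dt .
\end{equation}

\emph{Necessity.} Suppose that $(\lambda,u)$ violates (FH). Taking $\varphi_0=u$ gives $\langle Y(T),u\rangle=\langle Y_0,e^{\lambda T}u\rangle$ for every control. So the system is neither null nor approximately controllable.

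\emph{Sufficiency.} Assume (FH). Then (R) holds in case (a) by Corollary \ref{corank}, in case (b) by Proposition \ref{diagonal}, and in case (c) by assumption. In case (d), $\nu=0$ by Proposition \ref{const}. So Theorem \ref{observ} gives \eqref{obs}.

By \eqref{obs}, the map $B^*\varphi|_{\hat G}\mapsto-\langle\varphi(T),Y_0\rangle$ is a well-defined functional on a subspace of $L^1(\hat G)^m$, of norm at most $C_G\|Y_0\|$. The Hahn--Banach theorem and \eqref{dual} give a control with $\|v\|_{L^\infty}\le C_G\|Y_0\|$ and $Y(T)=0$.

If $B^*\varphi=0$ on $\hat G$, then $\varphi(t)=0$ for $t\ge T$ by \eqref{obs}, and $\varphi_0=0$ by analyticity. By \eqref{dual}, the system is approximately controllable. This proves Theorem \ref{main}.

We have just seen that (FH) implies (R) in cases (a) and (b). Under (R), (FH) holds automatically for $\lambda\notin Z$. This gives the first assertion of Theorem \ref{alg}, and the other two follow from Proposition \ref{diagonal}.
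\end{proof}

It remains to show that case (a) is optimal. For two heat equations with different diffusivities and one \emph{boundary} control, Diophantine properties of the ratio can prevent null controllability \cite{LdT,ABGT1}. We add two equations that reproduce this boundary observation in the interior.

\begin{proof}[Proof of Theorem \ref{sharp}]
Consider the numbers $d>0$ such that, for infinitely many even $k\ge2$, there is an even $l\ge2$ with $|k^2-dl^2|<e^{-k^3}$. They form a $G_\delta$ set containing the squares of the positive rationals. By Baire's theorem it is uncountable, so we can choose such a $d$ with $\sqrt d\notin\mathbb Q$.

Take $B=e_4$ and the system whose adjoint is
\begin{equation}\label{example}
\begin{cases}
\partial_t\varphi_1=\varphi_1'',\\
\partial_t\varphi_2=d\,\varphi_2'',\\
\partial_t\varphi_3=\varphi_3''+(1-1/d)\,\varphi_2',\\
\partial_t\varphi_4=\varphi_4''+\varphi_3'-\varphi_1-\varphi_2/d,
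\end{cases}
\end{equation}
with Dirichlet conditions.

Suppose that $\varphi_4=0$ in $Q$. Then $\varphi_3'=\varphi_1+\varphi_2/d$, and the third equation becomes $\partial_t\varphi_3=\varphi_1'+\varphi_2'$. At $x=0$ this gives $\varphi_1'(t,0)+\varphi_2'(t,0)=0$. The left side is a Dirichlet series in $t$, whose exponents $k^2\pi^2$ and $dl^2\pi^2$, $k,l\ge1$, are pairwise distinct. Hence $\varphi_1=\varphi_2=0$, and then $\varphi_3=0$. So the system is approximately controllable.

Now let $k,l$ be as in the choice of $d$, and put
\begin{gather*}
\varphi_1=k\pi e^{-k^2\pi^2t}\sin k\pi x,\qquad \varphi_2=-dl\pi e^{-dl^2\pi^2t}\sin l\pi x,\\
\chi=e^{-dl^2\pi^2t}\cos l\pi x-e^{-k^2\pi^2t}\cos k\pi x .
\end{gather*}
Then $\chi'=\varphi_1+\varphi_2/d$ and $\partial_t\chi=\varphi_1'+\varphi_2'$. Since $k$ and $l$ are even, $\chi$ takes at both ends the value
\[
f(t)=e^{-dl^2\pi^2t}-e^{-k^2\pi^2t},\qquad\text{with }|\partial_tf|\le C|k^2-dl^2| .
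\]
The function $(\varphi_1,\varphi_2,\chi-f,0)$ satisfies the Dirichlet conditions and solves \eqref{example} with the source term $-(\partial_tf)\,e_3$. Let $\varphi$ be the solution of \eqref{example} with the same initial value. Its first component is $\varphi_1$, and Duhamel's formula bounds its fourth component. We get
\[
\|\varphi_4\|_{L^2(Q)}\le C_Te^{-k^3},\qquad \|\varphi(T)\|\ge e^{-k^2\pi^2T}.
\]
Letting $k\to\infty$, we see that no inequality $\|\varphi(T)\|\le C\|B^*\varphi\|_{L^2(Q)}$ holds. So the system is not null controllable, whatever the time $T$.
\end{proof}

\begin{remark}\label{rem}
Delete $\varphi_2$ from \eqref{example}. For the remaining three equations, every solution of $u_3''=\lambda u_3$ gives an element $(u_1,u_3,u_4)=(u_3',u_3,0)$ of $\cN(\lambda)$. Thus, for every $\lambda$, the observation fails to determine the solution locally. However, the Dirichlet conditions force $u_3(0)=u_3'(0)=0$, so (FH) holds. By Theorem \ref{main}(a), this system is null controllable from every set $G$ of positive measure.
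\end{remark}

\end{document}
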